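# The Pivot-Dijkstra Shortest Path Algorithm for Random Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe *Pivot-Dijkstra*, a randomized algorithm for exact single-source shortest paths in directed graphs with nonnegative real weights. It only adds and compares weights. Take any simple directed graph and any collection of nonnegative weights, and assign the weights to the edges in uniformly random order. Then the expected running time is $O(m+n\log(2+\frac mn)\log\log n)$. This is $O(n\log\log n)$ for $m=O(n)$, and it is linear for $m=\Omega(n\log\log n\log\log\log n)$. Previous bounds in this model exceed $n\sqrt{\log n}$ on sparse graphs and are linear only for $m=\Omega(n\log n)$. We also obtain expected time $O(m\log(\varphi\log n))$ for independent weights if no edge's distribution exceeds the average distribution by more than a known factor $\varphi$. The results are asymptotic and the constants are very large.

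## 1 Introduction

The single-source shortest path problem asks for the distances from one vertex to all others in a directed graph with $n$ vertices, $m$ edges and nonnegative weights. *Dijkstra's* algorithm with Fibonacci heaps solves it in time $O(m+n\log n)$ [5, 8]. It also sorts the distances, so on a star it needs $\Omega(n\log n)$ comparisons, even if the weights come in random order.

Osipov, Sanders and Singler [20] asked how much of the sorting in Kruskal's algorithm is needed on typical inputs. They analyzed their *Filter-Kruskal* algorithm for *random edge weights*: an adversary chooses the graph and the $m$ weight values, and only the assignment of values to edges is random. This includes independent draws from any one distribution. They stressed two advantages over bucket methods, namely that their algorithm is comparison based and that it needs no smoothness of the distribution.

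For directed shortest paths, near-linear time with these two properties was not known on sparse graphs. The linear average-case bounds of Meyer [16], Goldberg [10] and Hagerup [13] use buckets and uniformly distributed weights. Noshita's analysis of Dijkstra's algorithm [18] is distribution free, but it gives $O(m+n\log\frac mn\log n)$ and does not go below the cost of sorting. We replace the factor $\log n$ in this bound by $\log\log n$ (Theorem 3.1). The weights may be repeated, clustered, or spread over any number of orders of magnitude.

Little randomness is needed. Start from a worst-case instance, cut its sorted weights into polylogarithmically many equal parts, and let every edge redraw its weight independently from its own part. The expected time is then still $O(m\log\log n)$ (Theorem 3.2).

*Pivot-Dijkstra* samples polylogarithmically many pivots and rounds each weight down to a pivot. The rounded weights decide the order of the scans, which makes the priority queue cheap. The distance labels use the true weights, so a scan that comes too early only wastes time. To limit the waste, a few nodes of the search tree, the *anchors*, are scheduled at their exact labels.

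Anchors cause the main difficulty. The rounding errors on the common prefix of two competing paths normally cancel, and an anchor on one of the paths destroys this cancellation. We therefore place an anchor only where the error it removes is typically small compared with the random variation of its own edge. A swapping argument then shows that scans are rarely out of order in a way that matters.

**More Related Work.** To our knowledge, the best previous bounds for random edge weights with comparisons and additions were the worst-case ones. Duan et al. obtained $O(m\log^{2/3}n)$ [6] and later $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$ [7]. Grishin and Zabokritskiy obtained $O(n\sqrt{\log n}(\log\log n)^{1/4})$ for $m=O(n)$ [11], and $O(n\sqrt{\log n})$ on sparse random graphs with arbitrary weights [12]. Much smaller worst-case bounds have been reported for undirected graphs [9]. For integer weights on a word RAM, Thorup achieves $O(m+n\log\log n)$ [21]. A smoothed analysis with randomized low-order bits appears in [1].

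We borrow several ideas. Few distinct weights are known to speed up Dijkstra's algorithm [19]. Our queue is a form of fractional cascading [4]. We count label updates by Noshita's record argument [18]. Comparing a weight with a threshold that does not depend on it is the idea behind isolation lemmas [17, 2].

## 2 Preliminaries

Let $G$ be a simple directed graph with source $r$ and weights $w$. We assume that every vertex is reachable from $r$. For random edge weights this loses nothing, since the weights of the reachable part are again in random order. Write $d(v)$ for the distance from $r$ to $v$, and $\mathrm{dist}(u,v)$ for the distance from $u$ to $v$.

Weights are copied, added and compared at unit cost. Subtraction is simulated by storing formal differences. Integers of $O(\log n)$ bits, including random ones, are handled at unit cost.

**Parameters.** Let $\varphi=1$ until Section 3.4, and put
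$$\ell=\lceil\varphi\log_2 n\rceil,\quad \Delta=\ell^2,\quad s=\ell^{10},\quad K=s^{36},\quad \varepsilon=s^{-7},\quad p=9\ell^2/K .$$
If $m>n\log_2 n$ or $K>m^{1/4}$, we run Dijkstra's algorithm, which then takes time $O(m+n\log \ell)$. So we assume that neither holds and that $n$ is large.

We also switch to Dijkstra's algorithm after $n\log_2 n$ steps. This loses only a constant factor and gives worst-case time $O(m+n\log n)$. Events of probability $O(n^{-1/2})$ therefore contribute $o(n)$ to the expected time. We call them *negligible*.

**Ties.** Replace $w(e)$ by the pair $(w(e),\xi_e)$, where the $\xi_e$ are independent and uniform in $\{1,\dots,n^{10}\}$. Pairs are added componentwise and compared lexicographically. All weights are now positive. Call $w$ *generic* if the weights are distinct, every vertex $v$ has a unique shortest path $P(v)$ from $r$, and different vertices have different distances.

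The isolation lemma [17] says that if $m$ elements get independent uniform weights from $\{1,\dots,M\}$, then any fixed nonempty set family has a unique lightest member with probability at least $1-m/M$. For each pair $u,v$, apply it to those simple paths from $r$ to $u$ or $v$ that minimize the first coordinate. A union bound shows that $w$ is generic except with negligible probability.

**Degrees.** Replace each vertex of out-degree $k>\Delta$ by a chain of $\lceil k/\Delta\rceil$ copies, joined by *link edges* of weight zero. The first copy receives all incoming edges, and each copy gets between $1$ and $\Delta$ of the outgoing edges. There are at most $m/\Delta$ link edges. We call the $m$ input edges *proper*. For generic $w$, shortest paths remain unique, and only copies of the same vertex share a distance.

**Pivots.** Draw $K-1$ proper edges independently and uniformly. If two of the drawn weights coincide, which is negligible, run Dijkstra's algorithm. Otherwise call them $q_1<\dots<q_{K-1}$, and put $q_0=0$ and $q_K=\infty$. The intervals $[q_j,q_{j+1})$ are the *classes*, and $q_{j+1}-q_j$ is the *width* of the class. If $w(e)\in[q_j,q_{j+1})$, the *rounded weight* of $e$ is $\hat w(e)=q_j$.

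Sort the classes by width, narrowest first, and cut this list into *levels* $1,\dots,s$ of $K/s$ classes each. A proper edge has the level of its class. A link edge has level $0$.

## 3 The Algorithm

The algorithm grows a tree whose *nodes* represent paths from $r$. A node $x$ has a last vertex $v(x)$ and a *label* $\lambda(x)$, the true length of its path. If the last edge of the path is $e$, we call $x$ a node *for* $e$ and give it the level of $e$. Nodes are never deleted. Every node counts as its own ancestor and descendant.

Some nodes, including the root, are *anchors*. Let $h(x)$ be the nearest ancestor of $x$ that is an anchor. Define
$$\mathrm{key}(x)=\lambda(h(x))+\sum \hat w(e),$$
where the sum runs over the edges from $h(x)$ down to $x$. Thus $\lambda(h(x))\le \mathrm{key}(x)\le\lambda(x)$.

Removing the anchors breaks the tree into components, the *zones*. An anchor *hangs below* a zone if its parent lies in that zone. The *stem* of an anchor is the maximal path of non-anchors directly above it. A *centroid* of a zone $Z$ is a node whose removal leaves components of size at most $|Z|/2$. Figure 1 shows the algorithm.

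```
Procedure pivotDijkstra(G, w, r)
  δ[v] := ∞ for all v;  δ[r] := 0
  create the root, an open anchor with vertex r and label 0
  while some node is open do
    x := an open node of smallest key;  close x
    if λ(x) = δ[v(x)] and λ(h(x)) = δ[v(h(x))] then    // scan x
      foreach edge e = (v(x), u) do                    // inspect e
        if λ(x) + w(e) < δ[u] then
          δ[u] := λ(x) + w(e)
          give x an open non-anchor child for e
      if x lies in a zone Z with |Z| > s then split(Z)

Procedure split(Z)
  c := a centroid of Z
  if an anchor β hangs below Z then
    promote(lowest common ancestor of c and β)
  promote(c)
  recompute zone, h and key for all nodes of Z, top down

Procedure promote(c)
  j := 0
  while c is not an anchor do
    if level(c) ≥ j then { j := level(c);  make c an anchor }
    c := parent of c
```

Figure 1: *Pivot-Dijkstra*. The distances are returned in $\delta$.

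### 3.1 Correctness and Invariants

A node $x$ is *correct* if $\lambda(x)=d(v(x))$, and *wrong* otherwise. A vertex has at most one correct node, and all ancestors of a correct node are correct. Hence a correct node is always scanned when it is closed. From then on its vertex is *settled*. A node is *regular* if its parent is correct. There is at most one regular node for each edge.

**Lemma 3.1.** *At the start of an iteration, let $y$ be unsettled. Then the first unsettled vertex on a shortest path to $y$ has an open correct node, whose key is at most $d(y)$. Whenever a node $x$ is scanned, $h(x)$ is correct. The algorithm ends with $\delta=d$.*

*Proof.* The first unsettled vertex is $r$ or has a settled predecessor on the path. So its correct node exists and is open. The key of this node is at most its label, which is at most $d(y)$.

It follows that when $x$ is selected, all vertices at distance less than $\mathrm{key}(x)$ are settled. If $h(x)$ is wrong, then $d(v(h(x)))<\lambda(h(x))\le\mathrm{key}(x)$. So $v(h(x))$ is settled and $x$ is not scanned.

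Different nodes represent different simple paths, so the algorithm terminates. No node is open then, so every vertex is settled. ∎

The correct nodes form a shortest path tree. Let $N$ be the number of nodes created. Call a downward path from $u$ to $c$ *young* if all its nodes, except possibly $c$, are among the first $s$ nodes scanned in the subtree of $u$. Subpaths of young paths are young.

**Lemma 3.2.** *Between iterations the following hold.*

- *(I1) Every zone has at most $s$ nodes.*
- *(I2) At most one anchor hangs below each zone.*
- *(I3) Every anchor has a higher level than all nodes of its stem.*

*There are at most $2N/s$ splits, and every path of non-anchors traversed by promote is young.*

*Proof.* A scan adds at most $\Delta+1\le s$ nodes. Children of an anchor form singleton zones. Thus a zone that is split has at most $2s$ nodes, and promoting its centroid restores (I1).

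All new anchors lie on the path from the top of $Z$ to $c$. If $\beta$ exists, the branch to $\beta$ leaves this path at a new anchor. A new zone that meets the path therefore has just one anchor below it, the next one on the path. A new zone that misses the path can only have $\beta$ below it. This proves (I2). The rule in *promote* gives (I3) for new anchors, and old stems only get shorter.

The potential $\sum_Z\max(0,|Z|-s/2)$ grows by at most one per new node. A split lowers it by at least $s/2$. Indeed, if at least two of the parts exceed $s/2$, the new contribution is at most $|Z|-s$. Otherwise it is at most $|Z|/2-s/2$, which is smaller still. This bounds the number of splits.

Finally, consider a path traversed by *promote*, with top node $u$. For the call *promote*$(c)$, the subtree of $u$ contains no anchor. Its scanned nodes all lay in one zone at the start of the iteration, so there are at most $s$ of them. For the other call, the path lies in the stem of $\beta$. That stem is part of the path traversed when $\beta$ became an anchor, and is young by induction. ∎

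Say that $u$ *carries* $x$ if $x$ is scanned and, at the start of that iteration, $u$ is an ancestor of $x$ in the same zone.

**Lemma 3.3.** *A node carries at most $2s^2$ nodes during the whole run.*

*Proof.* While $u$ is not an anchor, let $D$ be the set of its descendants in its zone, observed between iterations. Then $|D|\le s$. The set $D$ loses nodes only when a split promotes a descendant of $u$ in its zone.

After such a split, if $u$ is still not an anchor, exactly one anchor has its parent in $D$, by (I2). It is at most $s$ steps below $u$ and is an ancestor of all anchors below $u$. Each further such split moves this anchor strictly closer to $u$. So $D$ shrinks at most $s$ times, and at most $s(s+1)$ nodes ever belong to it. ∎

### 3.2 The Priority Queue

Let $A$ be the number of anchors, and let $W$ be the number of edge inspections in scans of wrong nodes. Because of the time limit, we may assume that there are fewer than $n^2$ nodes and stored numbers.

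**Lemma 3.4.** *Pivot-Dijkstra can be implemented to run in time $O(m+W+N\log\ell+A\log n)$.*

*Proof.* We maintain a sorted linked list $X$ of distinct nonnegative numbers, initially $\{0\}$, with two operations. *Insert* adds an arbitrary number. *Shift* takes an index $j<K$ and a pointer to $a\in X$, and adds $a+q_j$. Both return a pointer to the number, which may already have been present.

The list is divided into buckets of fewer than $B=8K\ell$ consecutive numbers, each stored in a balanced tree with parent pointers. A bucket that reaches size $B$ is halved. The first number of a bucket is its *leader*. The leaders are kept in a finger search tree [3]. This allows insertion in time $O(\log n)$, and a search that starts $i$ positions from its target takes time $O(\log(i+2))$. So *insert* costs $O(\log n)$, apart from halving.

For each new leader $b$, including $0$, and each $j<K$, we insert the *companions* $b+q_j$ and, if it is nonnegative, $b-q_j$. We store pointers to them with $b$. Companions may cause further halvings, and all of these are completed before the operation returns.

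There are at most $1+2|X|/B$ leaders, and hence at most $2K+|X|/(2\ell)$ companions. After $M$ operations we therefore have $|X|=O(M+K)$. All halvings and companion insertions together cost $O(M+K\ell)$.

To shift $a$ by $q_j$, find the leader $b$ of its bucket, follow the pointer to $b+q_j$, and find the leader of that bucket. From there, do a finger search for $a+q_j$. Every leader $b'\in(b+q_j,a+q_j]$ has a companion $b'-q_j\in(b,a]$, which lies in the bucket of $a$. So the search passes fewer than $B$ leaders, and *shift* costs $O(\log B)=O(\log\ell)$.

Every node points to its key in $X$, and every number in $X$ has a list of the open nodes with that key. A child's key is at least its parent's key, and promotions never lower a key. A cursor that only moves forward through $X$ therefore finds all minima in total time $O(|X|+N)$.

A new node needs one binary search among the pivots and one *shift*. A split needs $O(s)$ elementary steps, $O(s)$ shifts, and one *insert* per new anchor. Scans of correct nodes inspect every edge once. Preparing the pivots and levels costs $O(K\log K)=O(m)$, and also $K\ell=O(m)$. The bound now follows from Lemma 3.2. ∎

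### 3.3 Analysis for Random Edge Weights

We may think of the numbers $\xi$ as attached to the weight values before these are permuted. The pivots are uniform draws from the values and are independent of the assignment of values to edges.

A given run of $\lceil 8\ell m/K\rceil$ consecutive values contains no pivot with probability at most $(1-8\ell/K)^{K-1}\le n^{-4}$. So, outside a negligible event, the values are distinct and every class contains at most $pm$ of them. Fix such values and pivots. The run is now a function of a uniformly random assignment $w$.

**Lemma 3.5.** *Outside a negligible event, $A=O(N/\ell+m/\ell^2+W)$.*

*Proof.* Call an inspection *fresh* if it is the first inspection of a proper edge and at least $m/\ell^2$ proper edges are still uninspected. There are $O(m/\ell^2+W)$ other inspections. Given the past, a fresh inspection sees a uniformly random unused value. So it sees any particular level with probability at most
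$$\frac{(K/s)\,pm}{m/\ell^2}=\frac{9\ell^4}{s}.$$

Let $u$ be the $i$-th node created. Consider the levels seen by the first $s\Delta$ fresh inspections in scans of descendants of $u$. Put $k=s/\ell$. The probability that these levels have a nonincreasing subsequence of length $k$ is at most
$$\binom{s\Delta}{k}\binom{2s}{k}\Big(\frac{9\ell^4}{s}\Big)^k\le\Big(3\ell^3\cdot6\ell\cdot\frac{9\ell^4}{\ell^{10}}\Big)^k\le2^{-k}.$$
The first factor counts the positions and the second bounds the number of nonincreasing level sequences. Outside a negligible event, there is no such subsequence for any $i<n^2$.

The anchors made by one call of *promote* lie on a young path, and their levels are nonincreasing from top to bottom. Hence, apart from the top node of the path, fewer than $k$ of them were created by fresh inspections. There are at most $4N/s$ calls, and the claim follows. ∎

**Inversions.** Order the vertices as Dijkstra's algorithm would scan them, with a fixed rule for ties. List the proper edges by their tails in this order, using a fixed order for each tail. The next edge of this *edge list* is determined by the weights listed before it. So the weights along the list form a uniformly random permutation.

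Let $t=\lceil\varepsilon m\rceil$. The last $t$ edges of the list are *late*. The tail of the first late edge and all vertices after it are also *late*, and the other vertices are *early*. At most $t$ late vertices have outgoing edges, and at most $2t+\Delta\le3t$ edges leave late vertices. The late edges will serve as partners for swapping weights.

Let $e=(a,b)$ be an edge and $y$ a vertex. The pair $(e,y)$ is an *inversion* if

- $a$ and $y$ are early,
- $d(y)<d(a)+w(e)$, and
- the regular node for $e$ is scanned in an iteration at whose start $y$ is unsettled.

Group the classes, in their natural order, into *blocks* of $s^{10}$ consecutive classes. A class is *good* if its block contains at least $s$ classes of the same level below it and at least $s$ above it. Each block has at most $2s^2$ classes that are not good.

We will blame each inversion on an edge whose weight lies in the same block as a certain threshold. The threshold can still be computed after that weight has been changed. To make this precise, we define a list $L(e,y,w')$ of pairs (edge, block) for any weight function $w'$ that is positive on proper edges and zero on link edges. Primes refer to $w'$, and the pivots stay fixed.

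The list is empty unless $a$ has a unique shortest path $P'$ under $w'$. Let $Q'$ be $P'$ followed by $e$. A vertex $u$ is *behind* $z$ if $d'(u)=d'(z)+\mathrm{dist}'(z,u)$. It is *near* $z$ if, in addition, at most $s$ vertices behind $z$ have distance at most $d'(u)$ from $r$. At most $s$ vertices are near $z$. We form two kinds of thresholds.

**(A)** For each proper edge $f=(u,v)$ among the last $s$ edges of $Q'$, take
$$\theta=d'_{G-f}(y)-d'(u)-\sum_{e'\in Q'\text{ after }f}\hat w'(e').$$

**(B)** For each $z$ among the last $s$ vertices of $P'$, each $u$ near $z$, and each proper edge $f=(u,v)$, take
$$\theta=d'(z)+\sum_{e'\in Q'\text{ after }z}\hat w'(e')-d'(u)-\mathrm{dist}'(v,y).$$

Whenever $\theta$ lies in a block, the list gets $f$ together with that block. So $|L(e,y,w')|\le s+s^2\Delta\le2s^2\Delta$.

**Lemma 3.6.** *Let $w$ be generic. Each inversion $(e,y)$ can be assigned a proper edge $f$ that is not late, its* culprit, *and a direction, up or down, with the following properties.*

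*(a) An edge is a culprit for at most $4s^3$ different edges $e$.*

*(b) Suppose that the class of $w(f)$ is good. Let $w'$ arise from $w$ by moving $w(f)$ in the assigned direction, and possibly moving the weight of one late edge $g$ in the opposite direction, keeping both positive. Then $L(e,y,w')$ contains $f$ together with the block of $w(f)$.*

*Proof.* Let $x$ be the regular node for $e=(a,b)$. It represents the path $Q$ consisting of $P(a)$ and $e$. Consider the start of the iteration that scans $x$. Let $x^*$ be the open correct node on $P(y)$ given by Lemma 3.1. Then
$$\mathrm{key}(x)\le\mathrm{key}(x^*)\le\lambda(x^*)\le d(y)<\lambda(x).\tag{1}$$
So $x$ and $x^*$ are different leaves. Let $z$ be their lowest common ancestor. It is correct, and we identify it with its vertex.

Regular nodes are unique, so the edges from $z$ to $x^*$ are not on $Q$. Also, the edges from $z$ to $x$ are not on $P(y)$, since the regular node for such an edge would be an ancestor of $x^*$. No edge of $Q$ or $P(y)$ is late.

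For an ancestor $c$ of $x$, let $H(c)$ be $\lambda(c)$ plus the rounded weights from $c$ to $x$. Then $H(x)=\lambda(x)>d(y)$ and $H(h(x))=\mathrm{key}(x)\le d(y)$. Let $c_0$ be the lower of $z$ and $h(x)$.

*Case A: $H(c_0)\le d(y)$.* Between $c_0$ and $x$ there are a node $c$ and its child $c'$ with $H(c)\le d(y)<H(c')$. The culprit is the edge $f=(u,v)$ of $c'$, and the direction is down. Note that $c'$ carries $x$, so $f$ is among the last $s$ edges of $Q$. The two inequalities say that
$$\hat w(f)\le\theta<w(f),\qquad\text{where }\ \theta=d(y)-d(u)-\sum_{e'\in Q\text{ after }f}\hat w(e').$$
Thus $f$ is proper, and $\theta$ lies in the block of $w(f)$.

Now lower $f$ and raise $g$. The path $P(a)$ remains the unique shortest path to $a$, because either it gains the full decrease, or $f=e$ and no simple path to $a$ uses $f$. Since $P(y)$ avoids $f$ and $g$, we have $d'_{G-f}(y)=d(y)$. The other weights on $Q$ are unchanged. So rule (A) produces $\theta$.

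*Case B: $H(c_0)>d(y)$.* Then $c_0=z$ lies strictly below $h(x)$. So $z$ carries $x$ and is among the last $s$ vertices of $P(a)$. Put $R=\lambda(z)-\mathrm{key}(z)$. Since $\mathrm{key}(x)=H(z)-R$, inequality (1) gives
$$d(y)<H(z)\le d(y)+R.\tag{2}$$

If there were no anchor on the path from $z$ to $x^*$, we would have $\mathrm{key}(x^*)\le\lambda(x^*)-R\le d(y)-R<\mathrm{key}(x)$, contradicting (1). Let $\beta$ be the first anchor on this path. The culprit is its edge $f=(u,v)$, and the direction is up.

The error $R$ is the sum of the rounding errors of at most $s$ nodes in the stem of $\beta$, one of which is $z$. By (I3), they all have lower levels than $f$. So $f$ is proper, and every class with the level of $f$ has width at least $R/s$.

Suppose that the class of $w(f)$ is good. Then $w(f)\ge R$, and $w(f)+R$ lies in the block of $w(f)$. By (2), the same block contains
$$\theta=w(f)+H(z)-d(y)=H(z)-d(u)-\mathrm{dist}(v,y).$$

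Next we show that $u$ is near $z$ under $w$. We have
$$\mathrm{key}(x)>d(y)-R\ge d(u)+w(f)-R\ge d(u).$$
By Lemma 3.1, all vertices at distance at most $d(u)$ are settled. The correct nodes of those behind $z$ are descendants of $z$. They are not descendants of $\beta$, whose label exceeds $d(u)$. By (I2) they lie in the zone of $z$, and by (I1) there are at most $s$ of them.

Now raise $f$ and lower $g$. Let $u_g$ be the tail of $g$, so that $d(u_g)\ge\max(d(a),d(y))$. Up to its first use of $g$, a walk does not get shorter. This has three consequences.

- Every walk from $r$ through $g$ is longer than $d(a)$. As $Q$ avoids $f$ and $g$, its weights are unchanged and $P(a)$ remains the unique shortest path to $a$.
- Every walk from $r$ through $f$ or $g$ is longer than $d(u)$, under both $w$ and $w'$. So $d'(u)=d(u)$, and $u$ remains near $z$.
- Every walk from $v$ through $g$ has length at least $d(u_g)-d(v)\ge d(y)-d(v)=\mathrm{dist}(v,y)$. The part of $P(y)$ after $v$ is unchanged, so $\mathrm{dist}'(v,y)=\mathrm{dist}(v,y)$.

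Hence rule (B) produces $\theta$. This proves (b).

In both cases, $x$ is carried by the regular node for $f$ or by one of its $s$ nearest proper ancestors. Lemma 3.3 leaves at most $(s+1)2s^2\le4s^3$ possibilities for $x$, which proves (a). ∎

**Lemma 3.7.** *For every edge $e$ fix a set $Y(e)$ of at most $s^5$ vertices. Let $I$ be the number of edges $e$ such that $(e,y)$ is an inversion for some $y\in Y(e)$. Then $\mathbb E[I]=O(m/s^4)$, where a negligible event is left out of the expectation.*

*Proof.* Call $w$ *balanced* if at least $\varepsilon t/2$ late edges have one of the $t$ smallest values, and at least $\varepsilon t/2$ have one of the $t$ largest. The late values are a uniform sample of size $t$ without replacement, so both counts have mean $t^2/m\ge\varepsilon t$. By Hoeffding's inequality [14], each falls $\varepsilon t/2$ below its mean with probability at most $\exp(-\varepsilon^2t/2)$. This is negligible. We count only generic and balanced $w$.

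Call a proper edge *ordinary* if its class is good and its value is neither among the $t$ smallest nor among the $t$ largest. The number of other proper edges is at most
$$2t+2s^2\cdot\frac K{s^{10}}\cdot pm=O(m/s^7).$$
By Lemma 3.6(a), inversions with such culprits contribute $O(m/s^4)$ to $I$.

Fix $(e,y)$. Let $\mathcal E$ be the set of generic, balanced assignments for which $(e,y)$ is an inversion with an ordinary culprit $f$. For $w\in\mathcal E$ there are at least $\varepsilon t/2$ late edges $g$ such that swapping $w(f)$ and $w(g)$ moves $w(f)$ in the assigned direction. Let $w'$ be the result of such a swap.

By Lemma 3.6(b), the list $L(e,y,w')$ contains $f$ together with the block of $w'(g)$. So $(w,g)$ can be recovered from $w'$, one entry of this list, and one of the at most $s^{10}pm$ edges whose weight under $w'$ lies in the block of that entry. Therefore
$$|\mathcal E|\cdot\frac{\varepsilon t}2\le m!\cdot2s^2\Delta\cdot s^{10}pm,$$
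and hence
$$\mathbb P[\mathcal E]\le\frac{4s^{12}\Delta p}{\varepsilon^2}=\frac{36\ell^4}{s^{10}}\le s^{-9}.$$
Summing over at most $2ms^5$ pairs $(e,y)$ completes the proof. ∎

**Theorem 3.1.** *Let $G$ be any simple directed graph, and let any $m$ nonnegative reals be assigned to its edges by a uniformly random bijection. Then Pivot-Dijkstra computes all distances from the source in expected time*
$$O\Big(m+n\log\big(2+\tfrac mn\big)\log\log n\Big).$$

*Proof.* By Lemmas 3.4 and 3.5, the time outside a negligible event is
$$O(m+N\log\ell+W\ell).\tag{3}$$
It remains to bound $N$ and $W$. We again leave negligible events out of all expectations.

Divide the proper edges entering each vertex into fixed *groups* of size $s^4$, with at most one smaller group per vertex. An edge is a *record* if it is lighter than all edges of its group that precede it in the edge list.

Condition on the weights outside a group. The next edge of the group in the list is then determined by the group's weights seen so far, so these weights appear in uniformly random order. A group of size $k$ thus has at most $1+\ln k$ records in expectation. The full groups have $O(m/s^3)$ records in total. By concavity, the smaller groups have $O(n\log(2+m/n))$.

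For an edge $e$ with head $b$, let $Y(e)$ consist of $b$ and the tails of all edges that share a group with an edge leaving $b$. Then $|Y(e)|\le1+\Delta s^4\le s^5$, so Lemma 3.7 applies.

*Regular nodes.* Suppose that a regular node is created for a proper edge $e=(a,b)$ that is not a record, and that $a$ is early. The group of $e$ contains a lighter edge $(a',b)$ that comes earlier in the list. As the input is simple and $w$ is generic, $d(a')<d(a)$.

If $a'$ had been settled before $a$, the test in the algorithm would have rejected $e$. So the last edge of $P(a)$ forms an inversion with $a'$. Each edge counted by $I$ accounts for at most $\Delta$ edges $e$ in this way. Thus at most
$$\Delta I+3t\tag{4}$$
regular nodes belong to proper edges that are not records or have a late tail. The expectation of (4) is $O(m/s^3)$.

*Wrong scans.* A *seed* is a wrong regular node that is scanned and whose vertex has an outgoing edge. Its edge $e=(a,b)$ is proper, since the head of a link edge has no other incoming edge. At least one of the following cases applies.

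- Both $a$ and $b$ are early. Since the seed is scanned, $b$ is unsettled, and $(e,b)$ is an inversion. There are at most $I$ such seeds.
- The tail $a$ is late or $e$ is not a record. These seeds are counted in (4).
- The edge $e$ is a record and $b$ is late. Then $e$ is a record of a full group, or it is one of the at most $ts^4=O(m/s^3)$ edges in the smaller groups of late vertices with outgoing edges.

So the expected number of seeds is $O(m/s^3)$.

Let $x$ be a wrong node whose scan inspects an edge. Its topmost wrong ancestor is a seed. Since $h(x)$ is correct by Lemma 3.1, this seed lies below $h(x)$ and carries $x$. Lemma 3.3 gives
$$\mathbb E[W]\le(\Delta+1)\cdot2s^2\cdot O(m/s^3)=O(m/\ell^8).\tag{5}$$

Every node other than the root is regular or is created in a wrong scan. Adding the records, the link edges, (4) and (5), we get
$$\mathbb E[N]=O\big(n\log(2+m/n)+m/\ell^2\big).$$
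Substituting in (3) proves the theorem. ∎

The bound is always $O(m+n\log\log n\log\log\log n)$. It also holds for independent weights from any one distribution, since we can condition on the multiset of weights.

### 3.4 Smoothed Edge Weights

Now let the weights be independent, with a distribution $\mu_e$ for each edge $e$, and let $\mu=\frac1m\sum_e\mu_e$. Call the input *$\varphi$-smooth* if $\mu_e(S)\le\varphi\,\mu(S)$ for every edge $e$ and every measurable set $S$. There is no condition on $\mu$ itself. Identical distributions give $\varphi=1$, and every fixed input is $m$-smooth. The example from the introduction, with $\varphi$ parts, is $\varphi$-smooth.

**Theorem 3.2.** *Let $G$ be a simple directed graph in which every vertex is reachable from the source, with independent, nonnegative, $\varphi$-smooth weights. Given $\varphi$, Pivot-Dijkstra computes all distances in expected time $O(m\log(\varphi\log n))$.*

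*Proof.* Lemmas 3.1–3.4 and 3.6 are deterministic. Here we declare all vertices early and no edge late. Appending $\xi$ preserves smoothness, and afterwards no single value has probability more than $n^{-10}$.

Unless an edge is drawn twice, the pivots can be coupled with $K-1$ independent samples from $\mu$. Generate these from uniform points in $[0,1]$ by the quantile transform. Some gap between the points exceeds $8\ell/K$ with probability at most $K(1-8\ell/K)^{K-1}$, which is negligible. So we may assume that every class has $\mu$-measure at most $9\ell/K$.

Condition on the sampled edges and their weights. The other weights remain independent, and each lies in any given class with probability at most $9\varphi\ell/K\le p$. Lemma 3.5 holds with the same proof if inspections of the sampled edges are not counted as fresh.

Call a proper edge $f$ *ordinary* if it was not sampled, its class is good, and $\mu_f$ gives probability at least $\varepsilon$ both to the values below $w(f)$ and to the values above it. The expected number of other proper edges is at most $K+4\varepsilon m+2s^2(K/s^{10})pm=O(m/s^7)$.

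Fix $(e,y)$ and an unsampled proper edge $f$. Let $\mathcal E_f$ be the event that $w$ is generic and $(e,y)$ is an inversion with ordinary culprit $f$. Obtain $w'$ by redrawing $w(f)$. Given any $w\in\mathcal E_f$, the weight moves in the assigned direction with probability at least $\varepsilon$. In that case $L(e,y,w')$ contains $f$ with the block of $w(f)$, by Lemma 3.6(b). Now $w'$ is distributed like $w$ and is independent of $w(f)$. Hence
$$\varepsilon\,\mathbb P[\mathcal E_f]\le s^{10}p\cdot\mathbb E\big[\text{number of entries of }L(e,y,w)\text{ with edge }f\big].$$
Summing over $f$ gives $\sum_f\mathbb P[\mathcal E_f]\le2s^{12}\Delta p/\varepsilon\le s^{-9}$.

Let $Y(e)$ contain only the head of $e$. With Lemma 3.6(a) for the culprits that are not ordinary, we get $\mathbb E[I]=O(m/s^4)$ as before. Every seed now yields an inversion, so (5) holds. There are at most $2m$ regular nodes, so $\mathbb E[N]=O(m)$. By (3), the expected time is $O(m\log\ell)$. ∎

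## 4 Conclusions

For randomly permuted weights, directed shortest paths can be computed with comparisons and additions in expected time within a factor $O(\log\log n)$ of linear, whatever the graph and the weight values are. The expected time is linear once the average degree reaches $\log\log n\log\log\log n$.

We have not optimized the exponents in Section 2. With these values the algorithm falls back to Dijkstra's algorithm on every input of realistic size, so we report no experiments. It remains open whether small parameters work well in practice, and whether linear expected time is possible for $m=O(n)$.
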